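# A Short Proof of Strong Convergence for a Quasi-Variational Inclusion and Fixed Point Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** By averaging the iterates over blocks, we give a short proof of Rao's strong convergence theorem for a viscosity algorithm in Hilbert space. The algorithm finds a fixed point of a nonexpansive mapping which is also a zero of the sum of an $\alpha$-inverse-strongly-monotone mapping and a maximal monotone mapping, provided such a point exists. The proof uses no asymptotic regularity, comparison of resolvents, demiclosedness principle or lemma on recursive inequalities. We keep Rao's conditions on the viscosity weights $\alpha_n$ and drop his bounded variation condition on the step sizes $\lambda_n$. We require $0<a\le\lambda_n\le2\alpha$ and $\alpha_n=o(2\alpha-\lambda_n)$. The last condition is automatic if $\lambda_n\le b<2\alpha$, which the original proof tacitly assumes. An example shows that the printed statement, which admits $b=2\alpha$, is false at that endpoint.

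**Keywords** variational inclusion; nonexpansive mapping; viscosity approximation method; weighted mean.

**MR(2000) Subject Classification** 47H09; 47J25

## 1. Introduction

In what follows, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $F(S)$ for the set of fixed points of a mapping $S$. The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence.

Given $A:H\to H$ and $M:H\to2^H$, the quasi-variational inclusion problem asks for $x\in H$ with

$$0\in Ax+Mx. \tag{1.1}$$

Its solution set is written $\mathrm{VI}(H,A,M)$. When $M$ is the normal cone mapping of $C$, this is the set $\mathrm{VI}(C,A)$ of those $x\in C$ for which $\langle Ax,y-x\rangle\ge0$ for all $y\in C$.

Let $S$ be nonexpansive, $A$ be $\alpha$-inverse-strongly-monotone and $M$ be maximal monotone. In 2005, Iiduka and Takahashi [1] approximated a point of $F(S)\cap\mathrm{VI}(C,A)$ by the Halpern-type iteration

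$$x_{n+1}=\alpha_nu+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n). \tag{1.2}$$

In 2007, Chen, Zhang and Fan [2] replaced $u$ by $f(x_n)$, where $f$ is a contraction. In 2008, Zhang, Lee and Chan [3] replaced $P_C$ in (1.2) by a resolvent $J_{M,\lambda}$, with a constant step size. In 2010, Rao [4, Theorem 3.3] treated both extensions at once through the iteration

$$\begin{cases}x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Sy_n,\\ \quad y_n=J_{M,\lambda_n}(x_n-\lambda_nAx_n),\end{cases}\qquad n\ge0. \tag{1.3}$$

His conditions on the step sizes are $\{\lambda_n\}\subset[a,b]\subset(0,2\alpha]$ and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. His proof divides by $2\alpha-b$, and Example 3.5 below shows that the statement is false for $b=2\alpha$. It must therefore be read with $b<2\alpha$.

The proof in [4] follows the pattern of Wittmann [5] and Xu [6]. One compares the operators used in consecutive steps and derives $\|x_{n+1}-x_n\|\to0$ from a lemma on recursive inequalities. One then shows that the residuals vanish, locates the weak cluster points by demiclosedness, and applies the lemma a second time. May's more recent proof for the projection case [7, Theorem 4.1] has the same stages. So does the general theory for sequences of nonexpansive mappings, due to Aoyama, Kimura, Takahashi and Toyoda [8] and, for a related scheme, Boţ and Meier [9].

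In this paper we bypass these stages. We average the iterates, with weights $\alpha_k$, over blocks that end where the error approaches its upper limit. The inequalities which identify a common solution are affine in $x_k$, so they pass directly to a weak limit of the averages. The only preparation is one inequality for $A$ and $M$ and one summation by parts. Consecutive step sizes are never compared, so the hypothesis $\sum|\lambda_{n+1}-\lambda_n|<\infty$ is not needed.

The way we identify the limit of the averages comes from the nonlinear ergodic theorems of Baillon [10], Brézis and Browder [11] and Takahashi [12]. Shioji and Takahashi [13] applied Banach limits to Halpern's iteration, but together with asymptotic regularity. Blocks of fixed total weight are customary in stochastic approximation [14]. Variation conditions can also be avoided by subsequence arguments in the manner of Maingé [15]; see Sulaver [16] for a recent instance. There the fixed point mapping is assumed strongly quasi-nonexpansive, which a nonexpansive mapping such as $S=-I$ need not be.

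## 2. Preliminaries

**Definition 2.1** *(1) A mapping of $H$ into itself is nonexpansive if it is $1$-Lipschitz, and contractive with constant $\beta\in(0,1)$ if it is $\beta$-Lipschitz.*

*(2) For $\alpha>0$, a mapping $A:H\to H$ is $\alpha$-inverse-strongly-monotone if $\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2$ for all $x,y\in H$.*

*(3) A mapping $M:H\to2^H$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is maximal monotone if, in addition, it has no proper monotone extension.*

We use Banach's contraction principle, the weak sequential compactness of closed balls, and two properties of $P_C$: it is nonexpansive, and a point $p\in C$ equals $P_Cv$ exactly when $\langle v-p,x-p\rangle\le0$ for all $x\in C$.

For maximal monotone $M$ and $\lambda>0$, the resolvent $J_{M,\lambda}=(I+\lambda M)^{-1}$ is single-valued and defined on all of $H$ [17], so (1.3) makes sense. Put $T_\lambda=J_{M,\lambda}(I-\lambda A)$. By definition,

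$$y=T_\lambda x\iff\frac{x-y}{\lambda}-Ax\in My. \tag{2.1}$$

In particular, $F(T_\lambda)=\mathrm{VI}(H,A,M)$ for every $\lambda>0$. The next lemma is the usual forward-backward estimate, written for two step sizes.

**Lemma 2.2** *Let $A$ be $\alpha$-inverse-strongly-monotone and $M$ maximal monotone. If $\lambda,\mu>0$, $y=T_\lambda x$ and $z=T_\mu w$, then*

$$\Big\langle\frac{w-z}{\mu}-\frac{x-y}{\lambda},\,y-z\Big\rangle\le\frac1{4\alpha}\|(x-y)-(w-z)\|^2. \tag{2.2}$$

*Consequently, for every $q\in\mathrm{VI}(H,A,M)$,*

$$\|y-q\|^2+\Big(1-\frac{\lambda}{2\alpha}\Big)\|x-y\|^2\le\|x-q\|^2. \tag{2.3}$$

**Proof** Put $h=(x-y)-(w-z)$, so that $z-y=h-(x-w)$. By (2.1) and the monotonicity of $M$, the left side of (2.2) is at most

$$\langle Ax-Aw,z-y\rangle\le\|Ax-Aw\|\,\|h\|-\alpha\|Ax-Aw\|^2\le\frac{\|h\|^2}{4\alpha}.$$

For $w=z=q$, (2.2) reads $2\langle x-y,y-q\rangle\ge-\frac{\lambda}{2\alpha}\|x-y\|^2$. Expanding $\|(x-y)+(y-q)\|^2$ now gives (2.3). □

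## 3. Main results

The weights $\{\alpha_n\}\subset[0,1]$ are subject to the same conditions as in [4]:

(i) $\alpha_n\to0$ and $\sum_{n=0}^\infty\alpha_n=\infty$;

(ii) $\sum_{n=0}^\infty|\alpha_{n+1}-\alpha_n|<\infty$ or $\lim_{n\to\infty}\alpha_{n+1}/\alpha_n=1$.

We first note that, under these conditions, block averages are asymptotically unchanged by a shift of the index.

**Lemma 3.1** *Assume (i) and (ii). Let $\delta>0$, and let $n_j\to\infty$ be integers. For large $j$ there are integers $m_j<n_j$ such that $m_j\to\infty$ and $\sigma_j:=\sum_{k=m_j}^{n_j-1}\alpha_k\to\delta$. The means*

$$E_j[\xi_k]=\frac1{\sigma_j}\sum_{k=m_j}^{n_j-1}\alpha_k\xi_k$$

*satisfy $E_j[\xi_{k+1}]-E_j[\xi_k]\to0$ for every bounded real sequence $\{\xi_k\}$.*

**Proof** Take the largest $m_j$ for which $\sigma_j\ge\delta$. Then $\delta\le\sigma_j<\delta+\alpha_{m_j}\le\delta+1$, so (i) gives first $m_j\to\infty$ and then $\sigma_j\to\delta$. Summation by parts yields

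$$\Big|\sum_{k=m_j}^{n_j-1}\alpha_k(\xi_{k+1}-\xi_k)\Big|\le\Big(\alpha_{m_j}+\alpha_{n_j}+\sum_{k=m_j}^{n_j-1}|\alpha_{k+1}-\alpha_k|\Big)\sup_k|\xi_k|.$$

By (ii), the sum on the right is either bounded by a tail of a convergent series or is $o(\sigma_j)$. Hence the right side tends to $0$. □

We can now prove the main result.

**Theorem 3.2** *Let $H$ be a real Hilbert space. Let $A:H\to H$ be $\alpha$-inverse-strongly-monotone, $M:H\to2^H$ maximal monotone, $S:H\to H$ nonexpansive, and $f:H\to H$ contractive with constant $\beta$. Suppose that $\Omega=F(S)\cap\mathrm{VI}(H,A,M)\ne\emptyset$. Let $\{\alpha_n\}\subset[0,1]$ satisfy (i) and (ii), and let $\{\lambda_n\}\subset[a,2\alpha]$, where $a>0$, satisfy*

*(iii) $\alpha_n=o(2\alpha-\lambda_n)$.*

*Then there is exactly one $p\in\Omega$ such that*

$$\langle f(p)-p,x-p\rangle\le0\quad\text{for all }x\in\Omega, \tag{3.1}$$

*and for every $x_0\in H$ the sequence $\{x_n\}$ defined by (1.3) converges strongly to $p$.*

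**Proof** First, we find $p$. A point $q$ lies in $\Omega$ if and only if

$$\|Sx-q\|\le\|x-q\|\quad\text{and}\quad\|T_ax-q\|\le\|x-q\|\qquad\text{for all }x\in H.$$

Necessity follows from the nonexpansiveness of $S$ and (2.3); for sufficiency take $x=q$. After squaring, these inequalities are affine in $q$, so $\Omega$ is closed and convex. Thus (3.1) says that $p$ is the fixed point of the contraction $P_\Omega f$, which exists and is unique.

Secondly, we estimate a single step. Put

$$g=f(p)-p,\qquad\kappa=1-\beta,\qquad r_k=\|x_k-p\|,\qquad d_k=\|x_k-y_k\|.$$

By (2.3), $\|Sy_k-p\|\le\|y_k-p\|\le r_k$. We have $x_{k+1}-p=v_k+\alpha_kg$, where

$$v_k=\alpha_k(f(x_k)-f(p))+(1-\alpha_k)(Sy_k-p),\qquad\|v_k\|\le(1-\kappa\alpha_k)r_k.$$

The triangle inequality and the inequality $\|v+h\|^2\le\|v\|^2+2\langle h,v+h\rangle$ give

$$r_{k+1}\le(1-\kappa\alpha_k)r_k+\alpha_k\|g\|, \tag{3.2}$$

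$$r_{k+1}^2\le(1-\kappa\alpha_k)r_k^2+2\alpha_k\langle g,x_{k+1}-p\rangle. \tag{3.3}$$

By (3.2), $r_k\le\max\{r_0,\|g\|/\kappa\}$, so $\{x_k\}$, $\{y_k\}$, $\{Sy_k\}$ and $\{f(x_k)\}$ are bounded. Hence $\|x_{k+1}-Sy_k\|=O(\alpha_k)$, and for each $q\in H$,

$$\|x_{k+1}-Sq\|^2\le\|y_k-q\|^2+O(\alpha_k). \tag{3.4}$$

Here and below, the constants in $O(\cdot)$ are independent of $k$ and $j$.

Now suppose that $r=\limsup_kr_k>0$. Choose $n_j\to\infty$ with $r_{n_j}\to r$, choose $\delta>0$ with $\delta\|g\|<r$, and form the means $E_j$ of Lemma 3.1. The vectors $E_j[x_k]$ are bounded, so after passing to a subsequence we have $E_j[x_k]\rightharpoonup w$ for some $w\in H$. In other words,

$$E_j[\varphi(x_k)]\to\varphi(w)\quad\text{for every continuous affine }\varphi:H\to\mathbb R. \tag{3.5}$$

By (3.4) with $q=p$ and (2.3),

$$\Big(1-\frac{\lambda_k}{2\alpha}\Big)d_k^2\le r_k^2-r_{k+1}^2+O(\alpha_k).$$

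The sum of the right side over $m_j\le k<n_j$ is bounded in $j$. By (iii), it follows that $\sum_{k=m_j}^{n_j-1}\alpha_kd_k^2\to0$. Since $(E_j[d_k])^2\le E_j[d_k^2]$ and $\alpha_k\to0$, we obtain

$$E_j[\alpha_k+d_k]\to0. \tag{3.6}$$

Next, we show that $w\in\Omega$. Let $z=T_aw$. Apply (3.4) with $q=w$, and (2.2) with $x=x_k$, $\lambda=\lambda_k\ge a$ and $\mu=a$. Replacing $y_k$ by $x_k$ costs $O(d_k)$, so

$$\|x_{k+1}-Sw\|^2-\|x_k-w\|^2\le O(\alpha_k+d_k),$$

$$\frac1a\langle w-z,x_k-z\rangle\le\frac1{4\alpha}\|w-z\|^2+O(d_k).$$

Apply $E_j$ to both lines and let $j\to\infty$. Lemma 3.1 lets us replace $x_{k+1}$ by $x_k$ in the first line, and then both left sides are affine in $x_k$. By (3.5) and (3.6),

$$\|w-Sw\|^2\le0\qquad\text{and}\qquad\frac1a\|w-z\|^2\le\frac1{4\alpha}\|w-z\|^2.$$

As $a\le2\alpha$, this gives $Sw=w=T_aw$, that is, $w\in\Omega$.

Finally, sum (3.3) over $m_j\le k<n_j$ and divide by $\sigma_j$:

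$$\kappa E_j[r_k^2]\le\frac{r_{m_j}^2-r_{n_j}^2}{\sigma_j}+2E_j[\langle g,x_{k+1}-p\rangle].$$

The first term on the right has upper limit at most $0$, because $r_{n_j}\to\limsup_kr_k$. By Lemma 3.1 and (3.5), the second tends to $2\langle g,w-p\rangle$, which is nonpositive by (3.1). Hence $E_j[r_k^2]\to0$. But (3.2) gives

$$\min_{m_j\le k<n_j}r_k\ge r_{n_j}-\sigma_j\|g\|\longrightarrow r-\delta\|g\|>0,$$

a contradiction. Therefore $r=0$, and $x_n\to p$. □

Rao's theorem, with the endpoint excluded and the variation condition on $\{\lambda_n\}$ deleted, is a special case.

**Corollary 3.3** *Let $H,A,M,S,f$ be as in Theorem 3.2, with $\Omega\ne\emptyset$, and let $\{\alpha_n\}\subset[0,1]$ satisfy (i) and (ii). For any $\{\lambda_n\}\subset[a,b]\subset(0,2\alpha)$ and any $x_0\in H$, the sequence defined by (1.3) converges strongly to the unique solution $p\in\Omega$ of (3.1).*

**Proof** Since $2\alpha-\lambda_n\ge2\alpha-b>0$, condition (iii) follows from (i). □

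**Corollary 3.4** *Let $A:C\to H$ be $\alpha$-inverse-strongly-monotone, $S:C\to C$ nonexpansive and $f:C\to C$ contractive, with $\Omega=F(S)\cap\mathrm{VI}(C,A)\ne\emptyset$. Let $\{\alpha_n\}$ and $\{\lambda_n\}$ be as in Theorem 3.2. For every $x_0\in C$, the sequence defined by*

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)SP_C(x_n-\lambda_nAx_n)$$

*converges strongly to the unique solution $p\in\Omega$ of (3.1).*

**Proof** Let $M$ be the normal cone mapping of $C$, whose resolvents all equal $P_C$. Repeat the proof of Theorem 3.2 with $x$ and $q$ ranging over $C$. The points $x_k$, $y_k$ and $p$ lie in $C$, and so does $w$, being a weak limit of convex combinations of the $x_k$. Thus $A$, $S$ and $f$ are evaluated only on $C$. □

It remains to show that a restriction at the endpoint $2\alpha$ cannot be avoided.

**Example 3.5** Take $H=\mathbb R$, $Ax=x$, $\alpha=1$, $Mx=\{0\}$, $Sx=-x$ and $f\equiv1$. Then $\Omega=\{0\}$. For a fixed $c\ge0$, let

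$$\alpha_n=\frac1{n+c+2},\qquad\lambda_n=2-\frac{c}{n+c+1}\in[1,2].$$

Conditions (i) and (ii) hold, and $\sum|\lambda_{n+1}-\lambda_n|<\infty$. Thus all the printed hypotheses of [4, Theorem 3.3] are satisfied. The iteration (1.3) becomes

$$x_{n+1}=\frac{1+(n+1)x_n}{n+c+2}.$$

Starting from $x_0=1/(1+c)$, we get $x_n=1/(1+c)\notin\Omega$ for all $n$. The case $c=0$ is a counterexample with the constant step size $2\alpha$. For $c>0$ we have $\alpha_n/(2\alpha-\lambda_n)\to1/c$, so the $o$ in (iii) cannot be replaced by $O$, however small the constant.

**Remark** (1) Under the printed hypotheses of [4, Theorem 3.3], the sequence $\{\lambda_n\}$ converges. Theorem 3.2 gives the asserted conclusion whenever the limit is less than $2\alpha$. When the limit equals $2\alpha$, the conclusion holds under (iii) and can fail without it.

(2) Corollary 3.4 shows that the variation condition on the step sizes can also be deleted from the convergence theorem for (1.2) in [1] and from [7, Theorem 4.1].

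(3) Ratio conditions resembling (iii), and scalar examples resembling Example 3.5, appear in [16] for resolvent parameters tending to $0$.
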